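\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exponentially many pivots in opening auctions\\ with two futures contracts\\[1ex]
\large Lower bounds for cyclic and block pricing on networks with three nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An opening auction with singleton and swap orders is a minimum cost flow
problem with a node for each contract, a node for cash, and an arc for each
order. M\"uller et al.\ solve it with the network simplex method and observe
computing times that grow about linearly with the number of orders. We show
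that for two standard pivot rules this observation cannot be turned into a
polynomial bound, even if only two contracts are traded. We construct auctions
with $n$ orders on which Cunningham's cyclic rule needs $2^{\Omega(n)}$
nondegenerate pivots when it starts from the zero execution and scans the
orders in a prescribed sequence. The limit prices are of size $O(n)$, and the
quantities have $O(n)$ bits. The network has three nodes. No smaller network
will do, since with one contract the rule needs at most $2n^2+1$ pivots. For
block search with blocks of length $L\le n/78$ we obtain $2^{\Omega(n/L)}$
pivots, which is $2^{\Omega(\sqrt n)}$ for the default block length of the
Lemon library. For fixed blocks without ties between parallel orders, this
exponent for the number of nondegenerate pivots is optimal up to a logarithmic
factor.
\end{abstract}

\section{Introduction}

A futures exchange accepts orders for single contracts and orders that swap one
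contract for another. In the opening auction it has to decide which orders are
executed and at which prices. \citet{mueller2017} showed that one minimum cost
flow computation with a weighted objective settles both questions. The solution
maximizes the surplus and, subject to this, the volume, and consistent prices
are obtained by rounding a dual optimal extreme point. Since an extreme point is
required, the network simplex method is the natural subroutine. The authors
recommend the implementation in the Lemon library, which was the fastest one in
their tests.

The networks in this application have an unusual shape. There may be thousands
of orders but only a handful of contracts, so almost all arcs are parallel to
others. The familiar bad examples for the network simplex method need more and
more nodes and do not apply. If the number of contracts is fixed, there are only
polynomially many spanning trees, and the method can visit only polynomially
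many price vectors. The measured computing times are roughly linear in the
number of orders. It is therefore natural to try to strengthen the results of
M\"uller et al.\ by a polynomial bound for the recommended subroutine, at least
for a fixed number of contracts.

We show that no such bound exists for the cyclic rule or for block search, the
default rule of Lemon. Two contracts and the combination between them suffice.
The method returns to the same prices exponentially often, each time with a
different set of executed orders.

\subsection{Related work}

\citet{zadeh1973} proved that the network simplex method with Dantzig's rule can
need exponentially many pivots. \citet{disser2015} and \citet{cornelissen2020}
use related networks to prove hardness results and smoothed lower bounds. In
these constructions the number of nodes grows. For Dantzig's rule this is no
accident: without ties, it makes polynomially many nondegenerate pivots on a
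fixed number of nodes (see Proposition~\ref{prop:upper}). A polynomial variant
of the method for all networks is due to \citet{orlin1997}.

Practical codes do not inspect all arcs before each pivot.
\citet{cunningham1979} studied the rule that scans the arcs cyclically, also
called the least recently considered or first eligible rule. Combined with his
leaving rule, it prevents exponentially long sequences of degenerate pivots.
Block search goes back to \citet{grigoriadis1986}. Lemon offers both rules and by
default uses blocks of length about $\sqrt n$ \citep{kiraly2012}.

The closest earlier result is the exponential lower bound of \citet{avis2017}
for the cyclic rule. Their linear programs come from Markov decision processes.
They are not flow problems, and their number of equations grows. Ours are flow
problems with two equations and bounds on the variables. We are not aware of an
earlier superpolynomial lower bound for the cyclic rule or for block search on a
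bounded number of nodes.

Two ideas in our construction are borrowed. Solving a smaller instance, resetting
it, and solving it again is the scheme of \citet{klee1972} and \citet{zadeh1973}.
Moving the basis through a symmetric sequence that closes up is familiar from
small cycling examples \citep{cunningham1983,hall2004}. There the pivots are
degenerate, whereas here they increase the objective.

\subsection{Contribution}

Our main result is Theorem~\ref{thm:main}. For every $k\ge1$ it gives an explicit
list of $44k+34$ orders on two contracts on which the cyclic rule, started from
the zero execution, makes more than $2^k$ nondegenerate pivots. The leaving order
is unique in each of them. The result holds for the surplus objective and for the
weighted objective with every weight $G>3$, which is the whole range admitted by
the weighted objective theorem of \citet{mueller2017}.

Theorem~\ref{thm:block} transfers the bound to block search. With $n$ orders and
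block length $L\le n/78$, more than $2^{n/(44L)-2}$ nondegenerate pivots can be
necessary.

Two elementary upper bounds show how little room is left. With one contract the
cyclic rule is polynomial (Proposition~\ref{prop:one}), so we determine the exact
number of contracts at which it becomes exponential. With two contracts, fixed
blocks, and no ties between parallel orders in a block, block search makes at
most $(2L+1)^{6n/L}$ nondegenerate pivots (Proposition~\ref{prop:upper}).

These are worst-case statements about the rules defined in
Section~\ref{sec:model}. The instances use exponentially large quantities and a
particular sequence of the orders. They contradict neither the polynomial
solvability of the auction problem nor the reported measurements.

\section{Opening auctions and the network simplex method}\label{sec:model}

We recall the model of \citet{mueller2017}. Let $T$ be the set of contracts and
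let $\circ$ be an additional node for cash. An order $i$ is an arc $(r,t)$
between two distinct nodes. It demands $r$ and offers $t$. It has a positive
integer \emph{quantity} $\overline\delta_i$ and an integer \emph{value} $w_i$,
the net amount that the trader is willing to pay per unit. The value of a buy
order is its limit price, and the value of a sell order is the negative of its
limit price. The executions $\delta_i$ that maximize the surplus solve
\begin{equation}\label{LP}\tag{LP}
\max\ \sum_i w_i\delta_i\quad\text{s.t.}\quad
\sum_{i\text{ demands }t}\delta_i=\sum_{i\text{ offers }t}\delta_i\quad(t\in T),
\qquad 0\le\delta_i\le\overline\delta_i .
\end{equation}
The \emph{weighted problem} $(\mathrm{LP}_G)$ has the coefficients $Gw_i+1$ in
place of $w_i$. M\"uller et al.\ require $G>|T|+1$ and use $G=2|T|+1$ in their
main algorithm.

We need only the basic mechanics of the network simplex method
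\citep[Chapter~11]{ahuja1993}. A \emph{basis} consists of a spanning tree and a
division of the orders outside the tree into \emph{empty} orders ($\delta_i=0$)
and \emph{full} orders ($\delta_i=\overline\delta_i$). Flow conservation
determines the executions of the tree orders. The prices are determined by
$\pi_\circ=0$ and by $\pi_r-\pi_t=w_i$ for every tree order $i=(r,t)$.

\begin{definition}
The \emph{gain} of an order $i=(r,t)$ is $w_i-(\pi_r-\pi_t)$. The order is
\emph{eligible} if it is empty and has positive gain, or if it is full and has
negative gain.
\end{definition}

A \emph{pivot} moves the execution of an eligible order away from its bound and
adjusts the tree orders on the cycle that it closes. The move stops when an order
on the cycle \emph{blocks} it by reaching a bound. If a tree order blocks, the
eligible order replaces it in the tree. If the eligible order itself blocks, it
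changes from empty to full or from full to empty, and the prices stay the same.
A pivot is \emph{nondegenerate} if it changes the executions.

We always start with all orders empty. The initial tree consists of artificial
arcs $(t,\circ)$ of value and quantity zero, which are discarded when they leave
the tree. The orders are stored in a list that is read cyclically, beginning with
its first entry.

\begin{definition}
The \emph{cyclic rule} examines one order after the other and pivots on it if it
is eligible. \emph{Block search} with block length $L$ examines the next $L$
orders, pivots on an eligible one of largest absolute gain if there is one, and
continues behind these $L$ orders. Both rules stop when no order is eligible.
One pass through the list is a \emph{round}.
\end{definition}

\section{Modeling a switch with three order books}\label{sec:stage}

From now on $T=\{a,b\}$ unless stated otherwise. Let $(s,x,y)$ be an ordering of
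the three nodes. A trader can bid for $y$ against $s$ directly, with an order
$(y,s)$. An order $(y,x)$ together with an order $(x,s)$ is an indirect bid for
the same trade. If better and better orders $(x,s)$ enter the tree, an indirect
bid rises with them, while a direct bid stays where it is. We use this difference
to build a switch that is operated by the executed quantity.

Fix positive integers $N$ and $U$, and put $H=4N+4$.

\begin{definition}
A \emph{stage} on $(s,x,y)$ is a list of \emph{slots} $i=1,\dots,N$, followed by
a closing order. Slot $i$ consists of the first three orders in the following
table, in this sequence. Orders of quantity zero are omitted.
\[
\begin{array}{llll}
\text{\emph{Name}}&\text{\emph{Arc}}&\text{\emph{Value}}&\text{\emph{Quantity}}\\\hline
\text{indirect order}&(y,x)&H-2i-1&e_i\ge0\\
\text{direct order}&(y,s)&H+2i&d_i\ge0\\
\text{lift}&(x,s)&4i+4&U\\\hline
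\text{closing order}&(x,y)&4&U
\end{array}
\]
A slot is \emph{empty} (\emph{full}) if its direct and indirect orders are empty
(full). A slot with $d_i=e_i=0$ counts as both.
\end{definition}

\begin{definition}
Let $\mu,\nu>0$. The stage is \emph{entered with $(\mu,\nu)$} if the following
holds when the scan arrives at it. Every slot is empty or full, and the lifts and
the closing order are empty. The tree consists of two orders of quantity $U$ from
outside the stage, namely an order $(y,s)$ with value $H$ and execution $\mu$,
and an order $(x,s)$ with value $4$ and execution $\nu$.
\end{definition}

The effect of scanning a stage is described by the following procedure.
\begin{quote}
Set $\lambda=\mu$ and go through the empty slots $i$ in increasing order.
\begin{enumerate}
\item If $d_i>\lambda$, leave the slot empty.
\item If $d_i<\lambda$ and $e_i=0$, make the slot full and decrease $\lambda$ by $d_i$.
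\item If $d_i<\lambda$ and $e_i>0$, make the slot full, make all later slots
empty, and stop. We say that the slot \emph{fires}.
\end{enumerate}
\end{quote}
Let $\tau$ be the resulting net increase in the total quantity of the full direct
orders, and let $\rho$ be the net increase for the full indirect orders. Put
\begin{equation}\label{eq:step}
\mu'=\mu+\nu-\tau,\qquad \nu'=\rho+\tau-\mu .
\end{equation}
We call the run of the procedure \emph{regular} if
\begin{enumerate}
\item[(i)] whenever it arrives at an empty slot $i$, we have $d_i\ne\lambda$, and
either $e_i=0$ or $e_i>\lambda$;
\item[(ii)] some slot fires;
\item[(iii)] $\nu'>0$, and $\mu+\nu$, $\mu'$, and $\nu'$ are smaller than $U$.
\end{enumerate}

\begin{proposition}[\textbf{Scanning a stage}]\label{prop:stage}
Suppose that the cyclic rule for \eqref{LP} enters a stage with $(\mu,\nu)$ and
that the run of the procedure is regular. Then the scan changes the slots as the
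procedure does. Afterwards the tree consists of the last lift, with value $H$ and
execution $\mu'>0$, and the closing order, with value $4$ and execution $\nu'$.
The other lifts and the two former tree orders are empty. Every order of the stage
has nonzero gain when it is examined, and every pivot is nondegenerate and has a
unique blocking order.
\end{proposition}

\begin{proof}
Write $X=\pi_x-\pi_s$ and $Y=\pi_y-\pi_s$. Until the closing order is examined,
the tree will consist of an order $(x,s)$, called the \emph{carrier}, and an order
$(y,s)$ or $(y,x)$, called the \emph{holder}. Both executions will lie strictly
between their bounds. Each lift then has gain $4$ and replaces the carrier, which
is parallel to it and becomes empty. Hence $X=4i$ at the beginning of slot $i$, and
the gains of the indirect and the direct order of this slot are
\begin{equation}\label{eq:gains}
H+2i-1-Y\qquad\text{and}\qquad H+2i-Y .
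\end{equation}

\emph{Until a slot fires.} We claim that at the beginning of slot $i$ the holder
is an order $(y,s)$ with execution $\lambda$, the carrier has execution $\nu$, and
$Y\le H+2i-2$. This is true for $i=1$. Both gains in \eqref{eq:gains} are then
positive, so a full slot stays as it is.

Consider an empty slot. If it has an indirect order, raising this order lowers the
holder and raises the carrier. Since $e_i>\lambda$ and
$\nu+\lambda\le\nu+\mu<U$, only the holder blocks. The indirect order becomes the
holder with execution $\lambda$, the carrier has execution $\nu+\lambda$, and
$Y=H+2i-1$.

If the slot has a direct order, its gain is still positive. Raising it lowers the
holder. If the holder is indirect, it also lowers the carrier, but the carrier has
$\nu$ more units and cannot block. If $d_i>\lambda$, the direct order becomes the
holder with execution $\lambda$, the carrier has execution $\nu$, and $Y=H+2i$.
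If $d_i<\lambda$, the direct order becomes full and the holder keeps
$\lambda-d_i>0$ units.

The claim therefore passes to the next slot in cases 1 and 2 of the procedure.
Each replaced holder becomes empty. In particular, a slot in case 1 is empty again
once the next holder enters, and this happens at the latest in the slot that fires.

\emph{After slot $f$ has fired.} The holder is now the indirect order of slot $f$.
As long as it stays in the tree, we have in each slot $i>f$
\[
Y=(H-2f-1)+4i\ge H+2i+1 .
\]
Both gains in \eqref{eq:gains} are negative. Thus empty direct and indirect orders
stay empty, and full ones are lowered. Lowering an indirect order raises the
holder, and lowering a direct order raises the holder and the carrier. If all
these orders are emptied, flow conservation at $s$ and at $y$ gives the executions
\[
\mu+\nu-\tau=\mu'<U\qquad\text{and}\qquad \mu-\tau+(e_f-\rho)=e_f-\nu'<e_f
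\]
for the carrier and the holder. Both executions are positive after slot $f$ and
never decrease afterwards. So neither order blocks, all later slots become empty,
and $\mu'>0$.

\emph{The closing order.} Its gain is $4+Y-X=4+(H-2f-1)>0$. It forms the directed
cycle $x\to y\to x$ with the holder, which has room for $\nu'$ units. Since
$0<\nu'<U$, the holder becomes full, and the closing order enters the tree with
execution $\nu'$. The carrier is the last lift, whose value is $4N+4=H$.
\end{proof}

Reversing all arcs and negating all prices preserves flow conservation and all
gains. Proposition~\ref{prop:stage} therefore holds also for a \emph{reversed
stage}, in which all arcs, including the two tree arcs on entry, are turned around
and keep their values.

\begin{remark}\label{rem:chain}
A stage on $(s,x,y)$ ends with a tree order $(x,s)$ of value $H$ and a tree order
$(x,y)$ of value $4$. This is the tree needed to enter a reversed stage on
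$(x,y,s)$ with $(\mu',\nu')$. Likewise, a reversed stage on $(s,x,y)$ can be
followed by an ordinary stage on $(x,y,s)$. After six stages, the ordering of the
nodes and the orientation are the original ones again.
\end{remark}

\section{Derivation of an auction with exponentially many pivots}

\subsection{Combining six stages in one list}

Let $k\ge1$, $N=3k+2$, $U=6^{k+2}$, and $u_j=6^j$. The list of the auction
$\mathcal A_k$ begins with four \emph{initial orders}:
\[
\begin{array}{l|cccc}
\text{Arc}&(a,\circ)&(b,\circ)&(\circ,a)&(\circ,b)\\\hline
\text{Value}&4&H&0&0\\
\text{Quantity}&U&U&1&2
\end{array}
\]
They are followed by six stages $\sigma=0,\dots,5$, each with a constant $r_\sigma$:
\[
\begin{array}{l|cccccc}
\sigma&0&1&2&3&4&5\\\hline
(s,x,y)&(\circ,a,b)&(a,b,\circ)&(b,\circ,a)&(\circ,a,b)&(a,b,\circ)&(b,\circ,a)\\
\text{Reversed}&\text{no}&\text{yes}&\text{no}&\text{yes}&\text{no}&\text{yes}\\
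r_\sigma&2&2&2&2&12&7
\end{array}
\]
In every stage the $N$ slots are named, from first to last,
\[
A_k,Z_k,B_k,\quad A_{k-1},Z_{k-1},B_{k-1},\quad\dots,\quad A_1,Z_1,B_1,\quad Z_0,B_0 .
\]
The index is the \emph{level} of the slot. The slots $A_j$ will reset the lower
levels, the slots $Z_j$ will make $(\mu,\nu)$ small so that the lower levels run
a second time, and the slots $B_j$ will make $(\mu,\nu)$ large enough for level
$j+1$.

The quantities are defined level by level, separately in each stage $\sigma$.
Let $D_j$ and $E_j$ be the total quantities of the direct and of the indirect
orders of level $j$ in that stage.
\[
\begin{array}{lll}
\text{\emph{Slot}}&\text{\emph{Direct quantity }}d&\text{\emph{Indirect quantity }}e\\\hline
Z_0&1&0\\
B_0&0&r_\sigma\\
A_j\quad(j\ge1)&u_j+D_{j-1}&2u_j+E_{j-1}\\
Z_j\quad(j\ge1,\ \sigma=0)&2u_j-2&0\\
Z_j\quad(j\ge1,\ \sigma=1)&u_j-1&0\\
Z_j\quad(j\ge1,\ \sigma\ge2)&0&0\\
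B_j\quad(j\ge1)&u_j+D_{j-1}&r_\sigma u_j+E_{j-1}
\end{array}
\]

We have $D_j<u_{j+1}$ for all $j$. Indeed, $D_0=1$, and by induction
$D_j<2(u_j+D_{j-1})+2u_j<6u_j$. Since also $E_{j-1}>0$, we obtain
\begin{equation}\label{eq:fire}
d<2u_j<e\qquad\text{for the slots $A_j$ and $B_j$ with $j\ge1$.}
\end{equation}
Furthermore, $u_{j+1}-1>2u_j$ for $j\ge0$, and hence
\begin{equation}\label{eq:pass}
\text{every direct or indirect order of a level above $j$ has quantity greater than $2u_j$.}
\end{equation}
From $E_0\le12$ and $E_j\le14u_j+2E_{j-1}$ we get $E_j\le21u_j$. So no quantity
exceeds $U$. All values lie between $0$ and $H+2N=18k+16$.

Each stage has $3k+2$ lifts, one closing order, and $4k+2$ direct and indirect
orders outside $Z_1,\dots,Z_k$. The latter slots contain $2k$ direct orders in
total. Thus $\mathcal A_k$ has $6(7k+5)+2k+4=44k+34$ orders.

In the first round, the first two initial orders replace the artificial arcs by
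two degenerate pivots. This gives $\pi_a=4$ and $\pi_b=H$. The other two initial
orders then have the gains $4$ and $H$ and become full. Stage $0$ is therefore
entered with $(2,1)$.

After a round of six regular stages, the prices are again $\pi_a=4$ and
$\pi_b=H$ by Remark~\ref{rem:chain}. The first two initial orders are then empty
with gain zero, and the other two are full with positive gain. None of them is
eligible, and stage $0$ is entered with the pair produced by stage $5$. As long
as all runs are regular, we can thus follow the cyclic rule by using only the
procedure and \eqref{eq:step}.

\subsection{Counting the rounds}

Statements about slots and levels now refer to all six stages.

\begin{definition}
The state between two rounds is \emph{$j$-complete} if
$(\mu,\nu)=(2u_{j+1},u_{j+1})$, level $j$ is full, and all lower levels are empty.
\end{definition}

We will use two instances of \eqref{eq:step}. If $\tau=u$ and $\rho=2u$, the pair
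$(2u,u)$ is reproduced. If $\tau=u$ and $\rho=r_\sigma u$ in stage $\sigma$, the
pair $(2u,u)$ is reproduced by stages $0$ to $3$, and stages $4$ and $5$ give
\begin{equation}\label{eq:climb}
(2u,u)\ \longmapsto\ (2u,11u)\ \longmapsto\ (12u,6u).
\end{equation}

\begin{proposition}[\textbf{Types of rounds}]\label{prop:rounds}
Let $1\le j\le k$.
\begin{enumerate}
\item[(a)] The first round ends in a $0$-complete state with all other levels empty.
\item[(b)] If the state is $(j-1)$-complete and level $j$ is empty, then two
rounds later it is $0$-complete, $A_j$ and $Z_j$ are full, and $B_j$ and the
levels $1,\dots,j-1$ are empty.
\item[(c)] If the state is $(j-1)$-complete, $A_j$ and $Z_j$ are full, and $B_j$
is empty, then one round later it is $j$-complete.
\end{enumerate}
In (b) and (c), the levels above $j$ are unchanged. All runs in these rounds are
regular.
\end{proposition}

\begin{proof}
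(a) A stage entered with $\mu=2$ leaves all positive levels empty by
\eqref{eq:pass}. The slot $Z_0$ becomes full and reduces $\lambda$ to $1$. Then
$B_0$ fires, since $0<1<r_\sigma$. So $\tau=1$ and $\rho=r_\sigma$. By
\eqref{eq:climb} with $u=1$, all six stages are entered with $\mu=2$, and the
round ends with $(12,6)=(2u_1,u_1)$.

In (b) and (c), every stage will be entered with $\mu\le2u_j$. By
\eqref{eq:pass}, the procedure then passes the levels above $j$ without changing
them or $\lambda$.

(b) Consider the first of the two rounds. In a stage entered with $(2u_j,u_j)$,
the slot $A_j$ fires by \eqref{eq:fire}. The full orders behind it are exactly
those of level $j-1$. Therefore
\[
\tau=(u_j+D_{j-1})-D_{j-1}=u_j,\qquad \rho=(2u_j+E_{j-1})-E_{j-1}=2u_j,
\]
and the pair is reproduced. At the end of the round, $A_j$ is full and all later
slots are empty.

In the second round, stage $0$ is entered with $(2u_j,u_j)$. Its slot $Z_j$
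becomes full and reduces $\lambda$ to $2$. From there the procedure continues as
in (a). So $\tau=2u_j-1$ and $\rho=2$, and stage $1$ is entered with $(u_j+1,1)$.
Again $Z_j$ becomes full and reduces $\lambda$ to $2$. Now $\tau=u_j$ and
$\rho=2$, and stage $2$ is entered with $(2,1)$. Stages $2$ to $5$ run as in (a).

(c) In a stage entered with $\mu=2u_j$, the slots $A_j$ and $Z_j$ are skipped,
and $B_j$ fires by \eqref{eq:fire}. It empties level $j-1$, so $\tau=u_j$ and
$\rho=r_\sigma u_j$. By \eqref{eq:climb}, all six stages are entered with
$\mu=2u_j$, and the round ends with $(12u_j,6u_j)=(2u_{j+1},u_{j+1})$.

The strict inequalities used above give conditions (i) and (ii) in every stage.
All computed values of $\nu'$ are positive, and $\mu+\nu$, $\mu'$, and $\nu'$
never exceed $13u_k<U$. This is condition (iii).
\end{proof}

\begin{theorem}[\textbf{Two contracts}]\label{thm:main}
For every $k\ge1$, the auction $\mathcal A_k$ has two contracts and $44k+34$
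orders, with integer values in $[0,18k+16]$ and quantities at most $6^{k+2}$.
Started from the zero execution, the cyclic rule makes at least
\[
(18k+12)(3\cdot2^k-2)>2^k
\]
nondegenerate pivots on it, however ties between blocking orders are broken.
This holds for \eqref{LP} and for $(\mathrm{LP}_G)$ with every $G>3$.
\end{theorem}

\begin{proof}
Consider \eqref{LP} first. We claim that a $0$-complete state with empty levels
$1,\dots,j$ becomes $j$-complete after $R_j=3(2^j-1)$ rounds, and that the levels
above $j$ are unchanged. For $j=0$ there is nothing to prove. For $j\ge1$, apply
in turn the claim for $j-1$, Proposition~\ref{prop:rounds}(b), the claim for
$j-1$ again, and Proposition~\ref{prop:rounds}(c). This takes $2R_{j-1}+3=R_j$
rounds.

Together with Proposition~\ref{prop:rounds}(a), we obtain $1+R_k=3\cdot2^k-2$
rounds of regular stages. In each of them, all $6N=18k+12$ lifts enter the tree
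by nondegenerate pivots. The blocking order is always unique.

Now consider $(\mathrm{LP}_G)$. A gain is a signed sum of the objective
coefficients on a cycle with at most three arcs. If an order has gain $\gamma$ in
\eqref{LP}, its gain for the same basis in $(\mathrm{LP}_G)$ is thus
$G\gamma+\eta$ with $|\eta|\le3$. Since $\gamma$ is an integer and $G>3$, the
signs agree whenever $\gamma\ne0$. In the rounds above, only the first two initial
orders are ever examined with $\gamma=0$. At that time each of them is parallel
to a tree order of the same value, so its weighted gain is zero as well. The
blocking order does not depend on the objective. Hence the pivots in these rounds
are the same for both problems.
\end{proof}

\begin{remark}
Some sell orders of $\mathcal A_k$ have negative limit prices. Adding $2H$ to the
limit price of every singleton order makes all these limit prices positive. It
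does not affect the first two pivots, and afterwards it shifts $\pi_a$ and $\pi_b$
by $2H$ and leaves all gains unchanged. Large numbers, in contrast, cannot be
avoided. Each nondegenerate pivot raises the surplus in \eqref{LP} by at least
one, so polynomially bounded values and quantities allow only polynomially many
such pivots.
\end{remark}

\section{Block search and upper bounds}

\subsection{Block search with varying block lengths}

Block search compares only orders that lie in the same block. Orders far away
from the market never become eligible, but they keep the other orders apart.

\begin{theorem}[\textbf{Block search}]\label{thm:block}
Let $n$ and $L$ be positive integers with $n\ge78L$. There is a list of $n$ orders
on two contracts on which block search with block length $L$, started from the
zero execution, makes more than $2^{n/(44L)-2}$ nondegenerate pivots. This holds
for \eqref{LP} and for $(\mathrm{LP}_G)$ with every $G>3$. In particular, the
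bound is $2^{\Omega(\sqrt n)}$ for $L=\Theta(\sqrt n)$.
\end{theorem}

\begin{proof}
Let $k=\lfloor(n/L-34)/44\rfloor$. Then $k\ge1$ and $k>n/(44L)-2$. Insert $L-1$
dummy orders after each order of $\mathcal A_k$, and append further dummy orders
until there are $n$ orders. The dummy orders are arcs $(a,\circ)$ of quantity one
with distinct integer values below $-3H$.

The values in $\mathcal A_k$ lie in $[0,3H/2)$. So $|\pi_a|<3H$ as long as the
tree contains no dummy order. The gain of a dummy order is then a negative
integer, and its weighted gain is negative too. Hence no dummy order ever becomes
eligible. Any $L$ cyclically consecutive orders contain at most one order of
$\mathcal A_k$. Block search therefore makes the same pivots as the cyclic rule
on $\mathcal A_k$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The proof tolerates several differences between implementations. After a pivot,
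the scan may resume anywhere from the entering order to the position behind its
block, since no order of $\mathcal A_k$ is skipped. If a solver applies a fixed
permutation to the list, we supply the list in the inversely permuted sequence.
A solver may also start with an extra root and an uncapacitated artificial arc of
value zero from every node to it. The first two pivots then remove the artificial
arcs at $a$ and $b$, and the root becomes a leaf that plays no further role.
\end{remark}

In $\mathcal A_k$, an order is often executed while a better parallel order is
empty. Block search excludes this within each fixed block, which gives a nearly
matching upper bound.

\begin{proposition}[\textbf{Fixed blocks}]\label{prop:upper}
Consider $n$ orders on $m$ contracts. Suppose that $L$ divides $n$, so that the
blocks are the same in every round, and that parallel orders in the same block
have distinct values. Then block search, started from the zero execution, makes
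at most $(2L+1)^{m(m+1)n/L}$ nondegenerate pivots, both for \eqref{LP} and for
$(\mathrm{LP}_G)$.
\end{proposition}

\begin{proof}
Group the orders by their block and their arc. This gives at most $m(m+1)n/L$
classes with at most $L$ orders each. Sort each class by decreasing value. We
claim that a class always consists of some full orders, then at most one tree
order, and then empty orders.

This is true at the start. If such a class contains a tree order, none of its
members is eligible. Otherwise the gains decrease strictly along the class, so an
eligible member of largest absolute gain is the first empty order or the last full
order. Moving this order into the tree or to its other bound preserves the
pattern. So does making a tree order empty or full.

Each class has at most $2L+1$ patterns, and the patterns determine all executions.
Every nondegenerate pivot strictly increases the objective and thus leads to a new
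combination of patterns.
\end{proof}

The instances of Theorem~\ref{thm:block} satisfy these assumptions when $L$ divides
$n$. For two contracts and $n\ge78L$, the worst-case number of nondegenerate
pivots under these assumptions thus lies between $2^{n/(44L)-2}$ and
$(2L+1)^{6n/L}$. It is superpolynomial whenever $L=o(n/\log n)$. For $L=n$, block
search is Dantzig's rule, and Proposition~\ref{prop:upper} gives a polynomial bound
for every fixed number of contracts.

\subsection{Comparison with a single order book}

It remains to see that the second contract in Theorem~\ref{thm:main} is necessary.

\begin{proposition}[\textbf{One contract}]\label{prop:one}
On any list of $n$ orders for one contract, with arbitrary real objective
coefficients, the cyclic rule makes at most $2n^2+1$ pivots.
\end{proposition}

\begin{proof}
Regard a sell order of value $w$ as a buy order of value $-w$, with empty and full
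interchanged. The first pivot removes the artificial arc. From then on the tree is
a single order, and the price $\pi$ is its value.

Let $c\ge\pi$ be the largest value of an order that is empty or in the tree. Call
an order \emph{settled} if it is full and has value at least $c$. A full order is
eligible only if its value is below $\pi$. Hence $c$ never increases, and settled
orders stay settled. At most $n-1$ orders can be settled. It suffices to show that
within any $2n$ examinations another order becomes settled or the method reaches
an optimal basis.

Suppose that no further order becomes settled. Then $c$ is constant. If $\pi<c$,
some empty order has value $c$, and it is examined within $n$ steps. Unless $\pi$
has reached $c$ by then, this order is eligible. It does not become full, so it
enters the tree, and $\pi=c$.

Once $\pi=c$, only full orders of smaller value are eligible. A pivot on one of
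them raises the tree order. The tree order cannot leave, because it would become
settled. So each such pivot empties the eligible order and keeps the price. After
$n$ more examinations no eligible order is left.
\end{proof}

\section{Pivoting example}

We illustrate the construction with its smallest member.

\begin{example}
The auction $\mathcal A_1$ has $78$ orders, with $N=5$ and $H=24$. The table shows
the pairs $(\mu,\nu)$ with which the stages are entered in the first four rounds.
\[
\begin{array}{cc|cccccc}
\text{Round}&\text{Firing slot}&0&1&2&3&4&5\\\hline
1&B_0&(2,1)&(2,1)&(2,1)&(2,1)&(2,1)&(2,11)\\
2&A_1&(12,6)&(12,6)&(12,6)&(12,6)&(12,6)&(12,6)\\
3&B_0&(12,6)&(7,1)&(2,1)&(2,1)&(2,1)&(2,11)\\
4&B_1&(12,6)&(12,6)&(12,6)&(12,6)&(12,6)&(12,66)
\end{array}
\]
Consider stage $0$. Its slot $A_1$ contains a swap $(b,a)$ with value $21$ and
quantity $14$, followed by a bid of $26$ for $7$ units of $b$.

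In round $1$ the swap enters the tree with $2$ units. The bid is large enough to
take them over, so the swap leaves again. Later in the stage, the bid of $32$ in
$Z_0$ and the swap in $B_0$ become full.

In round $2$ the same swap enters with $12$ units. The bid takes only $7$ of them
and becomes full, and the swap stays in the tree with $5$ units. The lifts now
raise $\pi_a$ to $8,12,16,20,24$, and $\pi_b=\pi_a+21$ follows. When the bid of
$32$ is examined, $\pi_b=37$, so its one unit is given back. The two units of the
swap in $B_0$ are given back next. The swap in $A_1$ now has $8$ units, and the
closing order adds the missing $6$. Level $0$ of this stage is empty again and is
executed a second time in round $3$.
\end{example}

\section{Summary}

We showed that the network simplex method can need superpolynomially many pivots
on an opening auction with only two contracts. For a suitable sequence of $n$
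orders, the cyclic rule makes $2^{\Omega(n)}$ nondegenerate pivots, whereas it is
polynomial for one contract. Block search with block length $L\le n/78$ can make
$2^{\Omega(n/L)}$ nondegenerate pivots, and for fixed blocks without ties this
exponent is optimal up to a factor $O(\log(L+1))$. The lower bounds hold for every
admissible weight in the model of M\"uller et al. An exchange that needs a
polynomial worst-case guarantee for these rules therefore cannot obtain it from a
small number of contracts or a small range of limit prices. It can obtain one by
using a polynomial method such as that of \citet{orlin1997}.

\end{document}
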